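# Sample Complexity of Stationary Conditions for Programs with Lipschitz Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Kazemi and Kanzi proposed to test stationarity in programs with Lipschitz vanishing constraints by replacing each Clarke sub-differential with the convex hull of $k$ sampled gradients. We determine the worst-case accuracy of this test. For a linear objective in $n\ge2$ variables, at a solution with an exact penalty, uniform sampling leaves a residual of order at most $k^{-1/n}$ in the weak, VC- and M-stationary conditions. No choice of points made independently of the problem has a better order. For $n\ge3$, knowledge of the objective improves the order to $k^{-1/(n-1)}$, and no further. For strong stationarity and $n\geq 3$ there is no uniform rate, even for adaptive sampling of piecewise linear problems that are strongly stationary and satisfy the linear independence and weak Guignard qualifications.

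**Keywords** Vanishing constraints · Stationary conditions · Gradient sampling · Lower bounds

**Mathematics Subject Classification** 90C46 · 90C33 · 49J52 · 90C60

## 1 Introduction

Mathematical programs with vanishing constraints (MPVCs) originate in the work of Achtziger and Kanzow [1]. For smooth data, their stationary conditions and exact penalties are developed in [1–3]. Kazemi and Kanzi [4] carried the constraint qualifications and stationary conditions over to locally Lipschitz constraints by means of the Clarke sub-differential.

That sub-differential is hard to compute. The concluding section of [4] therefore proposes to draw $k$ random points near the candidate solution and to insert the convex hull of the gradients at these points into the stationary conditions. No estimate of the required $k$ is given. We ask how accurate this test is, and how much can be gained by choosing the points differently.

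Gradient sampling is due to Burke, Lewis and Overton [5,6]. The approximation results in [5] and in [7] are asymptotic in $k$. An example of Gebken [8] shows that a needed gradient can be very unlikely to be sampled in high dimension. Hayakawa, Lyons and Oberhauser [9] estimate the probability that a random convex hull comes close to a given vector, in terms of the half-space depth of that vector. To use such an estimate here, one needs a lower bound for the depth at a constrained minimizer, and we prove one.

Quantitative results are also known for algorithms that *search* for a Goldstein stationary point by adaptive queries; see [10,11] for upper bounds and [12–14] for lower bounds. They do not give the accuracy of one batch of gradients at a given solution. We know of no earlier matching bounds for that question.

We obtain three kinds of results. The orders below are worst-case orders for linear objectives and $n\ge2$. For a $C^1$ objective, the upper bounds in the first two items acquire a term proportional to the oscillation of its gradient.

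1. Every local solution has a *penalty modulus* $\varphi$, which can be taken linear when an exact penalty holds. For the weak, VC- and M-stationary conditions, uniform sampling gives a residual of order at most $\varphi(k^{-1/n})$. This is optimal among samples chosen independently of the problem. On normalized classes of problems, our two bounds differ by an absolute factor (Corollary 4.1).
2. If $\varphi$ is linear, $n\ge3$, and the sample may depend on the objective, the optimal order is $k^{-1/(n-1)}$.
3. If each active constraint function is convex or concave, uniform sampling confirms strong stationarity, when it holds with bounded multipliers, at the sharp order $k^{-1/(n-1)}$. For piecewise linear data and $n\ge3$ there is no uniform rate, even for adaptive sampling under MPVC-LICQ and all hypotheses of [4, Theorem 4.1].

Section 2 fixes the notation and recalls the probabilistic tools. Section 3 contains the upper bounds and Sect. 4 the lower bounds. We use the definitions of [4], but none of its theorems.

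## 2 Notations and Preliminaries

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, $B$ is the closed unit ball of $\mathbb R^n$, and $\mu$ is the uniform probability measure on $B$. We write $A^-$ for the polar cone of $A$ and $\Gamma(S,x)$ for the contingent cone. The Clarke sub-differential and directional derivative [15] are denoted by $\partial_ch$ and $h^\circ$.

We consider the problem

$$\min f(x)\quad\text{s.t.}\quad x\in S:=\{x: H_i(x)\ge0,\ H_i(x)G_i(x)\le0,\ i=1,\dots,m\},\tag{P}$$

where $f$ is $C^1$ and $H_i,G_i:\mathbb R^n\to\mathbb R$ are locally Lipschitz. Fix $\hat x\in S$. The index sets $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$ record the signs of $H_i(\hat x)$ and $G_i(\hat x)$, in this order. The *active functions* are

$$-H_i\quad(i\in I_{0+}\cup I_{00}\cup I_{0-}),\qquad G_i\quad(i\in I_{+0}\cup I_{00}).$$

We list them as $F=(F_1,\dots,F_q)$, and we denote the corresponding components of $\lambda\in\mathbb R^q$ by $\lambda_i^H$ and $\lambda_i^G$. For $\beta\subseteq I_{00}$, put

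$$\begin{aligned}
M_W&:=\{\lambda:\ \lambda_i^G\ge0\ (i\in I_{+0}\cup I_{00}),\ \ \lambda_i^H\ge0\ (i\in I_{0-})\},\\
M_\beta&:=\{\lambda\in M_W:\ \lambda_i^G=0\ (i\in\beta),\ \ \lambda_i^H\ge0\ (i\in I_{00}\setminus\beta)\},\\
M_S&:=M_\emptyset\cap M_{I_{00}}.
\end{aligned}$$

All stationary conditions considered here have the form

$$0\in\nabla f(\hat x)+\sum_{j=1}^q\lambda_j\,\partial_cF_j(\hat x),\qquad\lambda\in M.\tag{1}$$

The choices $M=M_W$, $M_\emptyset$ and $M_S$ give weak, VC- and strong stationarity in the sense of [4]. Every multiplier in $M_{I_{00}}$ satisfies the M-stationarity requirement $\lambda_i^G\lambda_i^H=0$ on $I_{00}$.

MPVC-LICQ means that $0\in\sum_j\lambda_j\partial_cF_j(\hat x)$ only for $\lambda=0$. Let $\mathcal L$ be the union of the sets $\pm\partial_cH_i(\hat x)$ for $i\in I_{0+}$, $-\partial_cH_i(\hat x)$ for $i\in I_{0-}\cup I_{00}$, and $\partial_cG_i(\hat x)$ for $i\in I_{+0}$. The hypotheses on the constraints in [4, Theorem 4.1] are the weak Guignard qualification and a closedness condition:

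$$\mathcal L^-\subseteq cl\big(\operatorname{conv}\Gamma(S,\hat x)\big),\qquad\operatorname{cone}(\mathcal L)\text{ is closed}.\tag{Q}$$

**Definition 2.1** Given points $x^1,\dots,x^k$, let $C_k(h)$ be the convex hull of the gradients of $h$ at those points where $h$ is differentiable. If there is no such point, put $C_k(h):=\{0\}$. The *sampled residual* of (1) is

$$R_k(M):=\inf\Big\{\Big\|\nabla f(\hat x)+\sum_{j=1}^q\lambda_j\xi_j\Big\|:\ \lambda\in M,\ \xi_j\in C_k(F_j)\Big\}.$$

Clearly $R_k(M_W)\le R_k(M_\beta)\le R_k(M_S)\le\|\nabla f(\hat x)\|$.

We work on a ball $B_\delta:=\hat x+\delta B$ with the following property, which holds for all small $\delta>0$ and some $L>0$.

**(A)** On $B_\delta$, every $F_j$ is $L$-Lipschitz, $H_i\ge0$ for $i\in I_{+0}\cup I_{+-}$, and $G_i\le0$ for $i\in I_{0-}\cup I_{+-}$.

Put $\omega:=\max_{x\in B_\delta}\|\nabla f(x)-\nabla f(\hat x)\|$. As in the exact penalty theory of [3], we measure infeasibility by

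$$v(x):=\max_i\,\max\{0,\,-H_i(x),\,\min\{H_i(x),G_i(x)\}\},$$

so that $S=\{v=0\}$. Inspecting each index set and using (A), we find for every $\beta\subseteq I_{00}$ that

$$v(x)\le\max\{\langle\lambda,F(x)\rangle:\ \lambda\in M_\beta,\ \|\lambda\|_1\le1\},\qquad x\in B_\delta.\tag{2}$$

**Definition 2.2** A *modulus* is a continuous, concave, nondecreasing function $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=0$. It is a *penalty modulus* on $B_\delta$ if

$$f(x)+\varphi(v(x))\ge f(\hat x)\qquad\text{for all }x\in B_\delta.$$

The case $\varphi(t)=\kappa t$ is exact penalization.

**Remark 2.1** If $\hat x$ minimizes $f$ on $S\cap B_\delta$, a penalty modulus exists without any constraint qualification. Indeed,
$$g(s):=f(\hat x)-\min\{f(x):x\in B_\delta,\ v(x)\le s\}$$
is bounded and nondecreasing. By compactness, it tends to $0$ as $s\downarrow0$. Hence $\varphi(t):=\inf_{s>0}\{g(s)+(t/s)\sup g\}$ is a modulus with $\varphi\ge g$.

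We need two facts about a uniform random unit vector $u\in\mathbb R^N$, $N\ge2$. For a fixed unit vector $x$ and $0\le r\le1$,

$$\mathbb P\big(\|x-\langle x,u\rangle u\|\le r\big)\le r^{N-1},\qquad\mathbb P\big(\|x-u\|\le r\big)\ge\tfrac12(r/2)^{N-1}.\tag{3}$$

The first follows by the substitution $t=rt'$, since the random variable in question has density proportional to $t^{N-2}(1-t^2)^{-1/2}$ on $]0,1[$. The second is [16, Lemma 2.3].

The next lemma is of the same kind as the estimates in [9]. We include its short proof, which is the leave-one-out argument of [17].

**Lemma 2.1** *Let $Y,Y_1,Y_2,\dots$ be independent and identically distributed in $\mathbb R^n$. Let $y\in\mathbb R^n$, $\eta\ge0$ and $\alpha>0$ satisfy $\mathbb P(\langle Y-y,u\rangle\ge-\eta)\ge\alpha$ for every unit vector $u$. Then, for all integers $k,\ell\ge1$,*

$$\mathbb P\big(\operatorname{dist}(y,\operatorname{conv}\{Y_1,\dots,Y_k\})>\eta\big)\le\Big(\frac{(n+1)\ell}{\alpha k}\Big)^{\ell}.$$

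*Proof* Let $D_j$ be the distance from $y$ to $\operatorname{conv}\{Y_1,\dots,Y_j\}$. Suppose that $D_j>\eta$, let $y'$ be the nearest point, and put $u:=(y-y')/D_j$. If $\langle Y_{j+1}-y,u\rangle\ge-\eta$, then $\langle Y_{j+1}-y',u\rangle>0$, and so $D_{j+1}<D_j$. Thus
$$\alpha\,\mathbb P(D_j>\eta)\le\mathbb P(D_{j+1}<D_j).$$

By Carathéodory's theorem, at most $n+1$ of the points $Y_1,\dots,Y_{j+1}$ have the property that their removal increases the distance. By symmetry, $\mathbb P(D_{j+1}<D_j)\le(n+1)/(j+1)$.

The assertion is trivial for $k<\ell$. Otherwise, apply the resulting estimate to $\ell$ disjoint groups of size $j=\lfloor k/\ell\rfloor$, and use independence and $j+1>k/\ell$. □

## 3 Upper Bounds

The set $C_k(h)$ does not approach $\partial_ch(\hat x)$ at any uniform rate (see Remark 4.2). We show instead that optimality forces a multiplier rule in which sub-gradients are replaced by averages of gradients with a controlled density.

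The averages are taken over tubes, in the spirit of the averaging along segments in [10]. A fixed point argument, as in Halkin's multiplier rule [18], produces a single multiplier even when its signs are free.

**Lemma 3.1** *Let $F:B\to\mathbb R^q$ be Lipschitz with $F(0)=0$. Let $\Lambda\subseteq\mathbb R^q$ be non-empty, compact and convex, and let $F_\lambda:=\langle\lambda,F\rangle$ be $K$-Lipschitz for each $\lambda\in\Lambda$. Suppose that $a\in\mathbb R^n$ and $\Delta\ge0$ satisfy*

$$\langle a,x\rangle+\max_{\lambda\in\Lambda}F_\lambda(x)\ge-\Delta\qquad\text{for all }x\in B.\tag{4}$$

*Let $0<r\le\frac14$, $\|b\|\le\frac14$ and $\rho(x):=r+|\langle b,x\rangle|$. Then there exist $\lambda\in\Lambda$, $\vartheta\in[-1,1]$ and a probability density $w$ with respect to $\mu$ such that*

$$w\le4(1+\|b\|)^{n-1}\rho^{1-n},\tag{5}$$

$$\Big\|a+2K\vartheta b+\int\nabla F_\lambda\,w\,d\mu\Big\|\le2\Delta+4Kr.\tag{6}$$

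*Proof* Let $\mathcal W$ be the set of probability densities satisfying (5). It is convex and weakly compact in $L^2(\mu)$.

Take $z$ with $\|z\|=\frac12$; then $\rho(z)\le\frac38$. Let $T$ be uniform on $[0,1]$, and let $U$ be independent of $T$ with law $\mu$. The random point $Tz+\rho(z)U$ lies in $B$. Its density with respect to $\mu$ is

$$w_z(x)=\rho(z)^{-n}\,\big|\{t\in[0,1]:\|x-tz\|\le\rho(z)\}\big|\le4\rho(z)^{1-n}.$$

Where $w_z(x)>0$, we have $\rho(x)\le(1+\|b\|)\rho(z)$. Hence $w_z\in\mathcal W$. By the theorems of Rademacher and Fubini, integration along segments gives

$$\Big\langle\int\nabla F_\lambda\,w_z\,d\mu,\ z\Big\rangle=\mathbb E\big[F_\lambda(z+\rho(z)U)-F_\lambda(\rho(z)U)\big]\ge F_\lambda(z)-2K\rho(z).\tag{7}$$

For $\lambda\in\Lambda$, define

$$Z(\lambda):=\Big\{a+2K\vartheta b+\int\nabla F_\lambda\,w\,d\mu:\ \vartheta\in[-1,1],\ w\in\mathcal W\Big\}.$$

This set is non-empty, compact and convex, and it depends continuously on $\lambda$ in the Hausdorff metric. Therefore its element of least norm, $g(\lambda)$, is continuous in $\lambda$. From (7) we obtain

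$$\langle a,z\rangle+F_\lambda(z)\le\max_{y\in Z(\lambda)}\langle y,z\rangle+2Kr\qquad\text{whenever }\|z\|=\tfrac12.\tag{8}$$

Suppose that the lemma fails, so that $\|g(\lambda)\|>2\Delta+4Kr$ on $\Lambda$. Then $z(\lambda):=-g(\lambda)/(2\|g(\lambda)\|)$ is continuous, and the maximum in (8) at $z(\lambda)$ equals $-\|g(\lambda)\|/2$. Consequently,

$$\langle a,z(\lambda)\rangle+F_\lambda(z(\lambda))<-\Delta\qquad\text{for all }\lambda\in\Lambda.\tag{9}$$

By Brouwer's theorem, the map $\lambda\mapsto\operatorname{proj}_\Lambda\big(\lambda+F(z(\lambda))\big)$ has a fixed point $\bar\lambda$. This point maximizes $\langle\cdot,F(z(\bar\lambda))\rangle$ over $\Lambda$. Hence (9) at $\bar\lambda$ contradicts (4). □

**Lemma 3.2** *Let $Y$ be a random vector in $\mathbb R^n$ with $\|Y\|\le K$, where $K>0$. Let $w$ be a random variable with $0\le w\le W$ and $\mathbb Ew=1$, and put $y:=\mathbb E[wY]$. Suppose that $0<r\le\frac14$ and that the positive integers $k,\ell$ satisfy*

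$$k\ge\tfrac52(n+1)\,\ell\,W/r.\tag{10}$$

*Then, with probability at least $1-2^{-\ell}$, the convex hull of $k$ independent copies of $Y$ is within distance $2Kr$ of $y$.*

*Proof* For a unit vector $u$, let $A$ be the event $\langle Y-y,u\rangle\ge-2Kr$, and put $\pi:=\mathbb E[w1_A]$. Then

$$0=\mathbb E[w\langle Y-y,u\rangle]\le2K\pi-2Kr(1-\pi).$$

Thus $\pi\ge r/(1+r)\ge4r/5$, and $\mathbb P(A)\ge4r/(5W)$. Now apply Lemma 2.1. □

**Theorem 3.1** *Assume (A), and let $\varphi$ be a penalty modulus on $B_\delta$. Let $x^1,\dots,x^k$ be independent and uniform in $B_\delta$. For every $\beta\subseteq I_{00}$ and every integer $\ell\ge1$, with probability at least $1-2^{-\ell}$,*

$$R_k(M_\beta)\le2\omega+\frac{38}{\delta}\,\varphi(s),\qquad\text{where }s:=L\delta\,(\ell/k)^{1/n}.$$

*The bound is achieved with a non-random multiplier satisfying $\|\lambda\|_1\le\varphi(s)/s$. In particular, for $\varphi(t)=\kappa t$ it reads*

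$$R_k(M_\beta)\le2\omega+38\,\kappa L\,(\ell/k)^{1/n},\qquad\|\lambda\|_1\le\kappa.$$

*Proof* Put $a:=\nabla f(\hat x)$ and $\kappa:=\varphi(s)/s$. By monotonicity and concavity, $\varphi(t)\le\varphi(s)+\kappa t$ for all $t\ge0$. Also,
$$f(\hat x+\delta x)-f(\hat x)\le\delta\langle a,x\rangle+\delta\omega,\qquad x\in B.$$
In view of (2), the rescaled map $x\mapsto F(\hat x+\delta x)/\delta$ satisfies the hypotheses of Lemma 3.1 with

$$\Lambda:=\{\lambda\in M_\beta:\|\lambda\|_1\le\kappa\},\qquad K:=\kappa L,\qquad\Delta:=\omega+\varphi(s)/\delta.$$

The rescaling preserves gradients, and we denote the rescaled map by $F$ again. Taking $x=-a/\|a\|$ in (4) when $a\neq0$, we get

$$\|a\|\le\Delta+K.\tag{11}$$

Put $r:=6(\ell/k)^{1/n}$. The asserted bound equals $2\Delta+6Kr$. If $K=0$ or $r>\frac14$, it follows from (11) with $\lambda=0$.

Otherwise, apply Lemma 3.1 with $b=0$. It gives $\lambda\in\Lambda$ and a density $w\le W:=4r^{1-n}$ such that $y:=\int\nabla F_\lambda\,w\,d\mu$ satisfies $\|a+y\|\le2\Delta+4Kr$. Condition (10) holds because $6^n\ge10(n+1)$.

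By Lemma 3.2, with probability at least $1-2^{-\ell}$, the point $y$ is within $2Kr$ of the convex hull of the sampled gradients of $F_\lambda$. Almost surely, this hull is contained in $\sum_j\lambda_jC_k(F_j)$. The assertion follows. □

**Remark 3.1**

(i) The number of constraints does not enter the bound. Replacing $\ell$ by $\ell+|I_{00}|$ in $s$ makes it valid for all $\beta$ simultaneously, with probability at least $1-2^{-\ell}$.

(ii) For linear $\varphi$ the multipliers remain bounded. Letting $\delta\downarrow0$ and $k\to\infty$, and using the upper semicontinuity of $\partial_c$, one recovers (1) with $M=M_\beta$.

The order improves if the sample is concentrated near the hyperplane through $\hat x$ orthogonal to $\nabla f(\hat x)$.

**Theorem 3.2** *Let $n\ge3$ and $a:=\nabla f(\hat x)\ne0$. Assume (A), and let $\varphi(t)=\kappa t$, $\kappa>0$, be a penalty modulus on $B_\delta$. For integers $k,\ell\ge1$, put*

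$$K:=\kappa L,\qquad r:=40\Big(\frac{K\ell}{\|a\|k}\Big)^{1/(n-1)}.$$

*Draw $x^1,\dots,x^k$ independently from $B_\delta$, with density proportional to*

$$\Big(r+\frac{|\langle a,x-\hat x\rangle|}{8K\delta}\Big)^{1-n}.$$

*Then, for every $\beta\subseteq I_{00}$, we have $R_k(M_\beta)\le3\omega+8Kr$ with probability at least $1-2^{-\ell}$. The bound is achieved with $\|\lambda\|_1\le4\kappa/3$.*

*Proof* Rescale and define $\Lambda$ as in the previous proof. Since $\varphi$ is linear, (4) and (11) hold with $\Delta=\omega$. If $\|a\|>2K$, then (11) gives $\|a\|\le2\omega$. If $\|a\|\le2K$ and $r>\frac14$, then $\|a\|\le8Kr$. In both cases $\lambda=0$ suffices.

In the remaining case, apply Lemma 3.1 with $b:=a/(8K)$, and let $\lambda,\vartheta,w$ be as in that lemma. The sampling law is $d\nu=N^{-1}\rho^{1-n}d\mu$, where $N:=\int\rho^{1-n}d\mu$.

The ball $B$ contains the double cone of height one on each side of an equatorial section. Comparing volumes shows that every one-dimensional marginal of $\mu$ has density at most $n/2$. Hence

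$$N\le n\int_0^\infty(r+\|b\|t)^{1-n}\,dt=\frac{n\,r^{2-n}}{(n-2)\|b\|}\le\frac{24K}{\|a\|}\,r^{2-n}.$$

By (5), the density of $w\,d\mu$ with respect to $\nu$ is at most

$$W:=96\,(5/4)^{n-1}\,\frac{K}{\|a\|}\,r^{2-n}.$$

Condition (10) now reduces to $32^{n-1}\ge240(n+1)$, which is true for $n\ge3$. By Lemma 3.2 and (6), with probability at least $1-2^{-\ell}$ there is $\xi\in\sum_j\lambda_jC_k(F_j)$ with

$$\|(1+\vartheta/4)\,a+\xi\|\le2\omega+6Kr.$$

Division by $1+\vartheta/4\ge\frac34$ completes the proof. □

Theorems 3.1 and 3.2 do not cover $M_S$ when $I_{00}\neq\emptyset$. For convex or concave data, monotonicity of the sub-differential gives a bound that does.

**Theorem 3.3** *Assume (A), and let each $F_j$ be convex or concave on $B_\delta$. Let $M$ be one of the cones $M_W,M_\beta,M_S$, and suppose that (1) holds with a multiplier $\lambda$. For independent uniform points in $B_\delta$ and any integer $\ell\ge1$, with probability at least $1-2^{-\ell}$,*

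$$R_k(M)\le144\,L\,\|\lambda\|_1\,(\ell/k)^{1/(n-1)}.$$

*Proof* Write $-\nabla f(\hat x)=\sum_j\lambda_j\xi_j$ with $\xi_j\in\partial_cF_j(\hat x)$. Apply Carathéodory's theorem to the vectors $\operatorname{sign}(\lambda_j)\xi_j$ with $\lambda_j\ne0$. It allows us to assume that at most $n+1$ components of $\lambda$ are nonzero, keeping both $\lambda\in M$ and the value of $\|\lambda\|_1$.

Put $r:=72(\ell/k)^{1/(n-1)}$. It suffices to show that, with the stated probability, $\operatorname{dist}(\xi_j,C_k(F_j))\le2Lr$ for all these components. This is trivial for $r>1$, so let $r\le1$.

If $F_j$ is convex and differentiable at an interior point $x$ of $B_\delta$, then $\langle\nabla F_j(x)-\xi_j,x-\hat x\rangle\ge0$. Therefore
$$\langle\nabla F_j(x)-\xi_j,u\rangle\ge-2Lr$$
whenever $(x-\hat x)/\|x-\hat x\|$ is within $r$ of the unit vector $u$. For concave $F_j$, the same inequality holds when this direction is within $r$ of $-u$.

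By (3), Lemma 2.1 applies with
$$\alpha=\tfrac12\,36^{n-1}\ell/k\ge2(n+1)^2\ell/k.$$
The total probability of failure is at most $(n+1)(2n+2)^{-\ell}\le2^{-\ell}$. □

## 4 Lower Bounds

For a modulus $\varphi$, let $\mathcal P_n(\varphi)$ be the class of problems (P) on $\mathbb R^n$ with the following properties:

- $\hat x=0$, and $f$ is linear with $\|\nabla f\|=1$;
- (A) holds with $\delta=L=1$;
- $\varphi$ is a penalty modulus on $B$.

A *design* is a random $k$-tuple $(x^1,\dots,x^k)$ of points of $\mathbb R^n$ with an arbitrary joint law. Deterministic grids and dependent samples are included.

As is usual in oracle lower bounds (see, e.g., [12]), we hide the useful information in a small random set. Here that set consists of short pieces of a thin cone, one piece at each dyadic scale. Thus no choice of sampling radii makes it easier to find.

**Theorem 4.1** *Fix a design and $p\in\,]0,1[$. In each case below there is a problem with $m=1$ which satisfies (Q), is strongly stationary at $0$, and obeys the stated inequality with probability at least $1-p$.*

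*(i) For any modulus $\varphi$ with $\varphi(1)\ge2$, the problem belongs to $\mathcal P_n(\varphi)$, and*
$$R_k(M_W)\ge\min\Big\{1,\ \tfrac18\,\varphi\big((p/k)^{1/n}\big)\Big\}.$$

*(ii) The problem belongs to $\mathcal P_n(2t)$, satisfies MPVC-LICQ and has the multiplier $\lambda^G_1=2$, and*
$$R_k(M_W)\ge\tfrac1{14}(p/k)^{1/n}.$$

*(iii) If $n\ge3$, the problem has the three properties listed in (ii), its objective is any prescribed linear function of norm one, and*
$$R_k(M_W)\ge\tfrac1{14}(p/k)^{1/(n-1)}.$$

*(iv) The problem has the three properties listed in (ii), its active function is convex, and*
$$R_k(M_W)\ge\tfrac1{14}(p/k)^{1/(n-1)}.$$

*Proof* We begin with a construction used in all cases. Let $0<r\le\frac12$ and $\sigma\in[1,2[$, and put $t_j:=\sigma2^j$ for $j\in\mathbb Z$. Define $\psi(0):=0$ and

$$\psi(t):=\min\{rt_j+t-t_j,\ 2rt_j\},\qquad t_j\le t\le t_{j+1}.$$

This function is well defined and 1-Lipschitz, and

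$$rt/2\le\psi(t)\le2rt.\tag{12}$$

It is locally constant on $]0,\infty[\,\setminus J$, where $J:=\bigcup_j[t_j,(1+r)t_j]$.

For a unit vector $u$, write $x_u:=\langle x,u\rangle$ and $x^\perp:=x-x_uu$. Set

$$\Phi(x):=\max\{\|x^\perp\|,\ \psi(|x_u|)\},\qquad E:=\{x:\ \|x^\perp\|\le\psi(|x_u|),\ |x_u|\in J\}.$$

The function $\Phi$ is 1-Lipschitz and is not differentiable at $0$. Near any nonzero point outside $E$, it does not depend on $x_u$. Thus

$$\langle\nabla\Phi(x),u\rangle=0\quad\text{at every point of differentiability }x\notin E.\tag{13}$$

Now choose $u$ uniformly on the sphere and $\log_2\sigma$ uniformly in $[0,1[$, independently of each other and of the design. For fixed $t>0$, we have $\mathbb P(t\in J)=\log_2(1+r)\le3r/2$. By (12), $x\in E$ requires $x\neq0$ and $\|x^\perp\|\le2r\|x\|$. Conditioning on $u$ and using (3), we obtain for every fixed $x$

$$\mathbb P(x\in E)\le(2r)^{n-1}\cdot\tfrac32r=\tfrac34(2r)^n.\tag{14}$$

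For (i) and (ii), take $r:=\frac12(p/k)^{1/n}$. By (14) and Fubini's theorem, we can fix $u$ and $\sigma$ so that the design meets $E$ with probability at most $3p/4$. Fix also a unit vector $e\perp u$.

In all cases we take $H_1\equiv1$ and a 1-Lipschitz function $G_1$ with $G_1(0)=0$. Then $I_{+0}=\{1\}$, (A) holds, and $v=\max\{0,G_1\}$ on $B$.

(i): Put $\varepsilon:=\min\{1,\frac12\varphi(r/2)\}$ and

$$G_1:=\Phi,\qquad f(x):=-\varepsilon x_u+\sqrt{1-\varepsilon^2}\,\langle e,x\rangle.$$

For $x\in B$, concavity of $\varphi$ and (12) give

$$\varphi(\Phi(x))\ge|x_u|\,\varphi(r/2)\ge2\varepsilon|x_u|,\qquad\varphi(\Phi(x))\ge\|x^\perp\|\,\varphi(1)\ge2\|x^\perp\|.$$

Averaging these inequalities yields $\varphi(\Phi(x))\ge-f(x)$. So the problem belongs to $\mathcal P_n(\varphi)$.

Since $\Phi\ge c\|\cdot\|$ for some $c>0$, we have $cB\subseteq\partial_c\Phi(0)$. Hence $\operatorname{cone}(\mathcal L)=\mathbb R^n$ and $\mathcal L^-=\{0\}$. This gives (Q) and strong stationarity.

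If the design misses $E$, then $C_k(G_1)\perp u$ by (13), and so $R_k(M_W)\ge\varepsilon$. Finally, $\varphi(r/2)\ge\frac14\varphi(2r)$.

(ii): Put

$$f(x):=\langle e,x\rangle,\qquad G_1(x):=\tfrac14\Phi(x)-\tfrac r8\,x_u-\tfrac12\langle e,x\rangle.\tag{15}$$

Then $G_1$ is 1-Lipschitz, and $f+2G_1=\frac12\Phi-\frac r4x_u\ge0$ by (12). Hence the problem belongs to $\mathcal P_n(2t)$, and $0\in\nabla f(0)+2\partial_cG_1(0)$.

Every Clarke sub-gradient $\xi$ of $G_1$, at any point, satisfies

$$-\tfrac34\le\langle\xi,e\rangle\le-\tfrac14.\tag{16}$$

So the compact convex set $\mathcal L=\partial_cG_1(0)$ does not contain $0$. This gives MPVC-LICQ and the closedness of $\operatorname{cone}(\mathcal L)$. For $d\in\mathcal L^-$ and $t>0$ we have $G_1^\circ(0;d+te)\le-t/4<0$, whence $d+te\in\Gamma(S,0)$. Letting $t\downarrow0$ proves (Q).

Suppose that the design misses $E$, and put $d:=u-\frac r6e$. By (13) and (16), each sampled gradient $\xi$ of $G_1$ satisfies $\langle\xi,d\rangle\le-\frac r8+\frac r8=0$. On the other hand, $\langle\nabla f,d\rangle=-\frac r6$. Since $\lambda_1^G\ge0$ and $\|d\|\le\frac76$, we conclude that $R_k(M_W)\ge r/7$.

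(iii): Let $f=\langle e,\cdot\rangle$ be prescribed, and choose $u$ uniformly on the unit sphere of $e^\perp$. If $x\in E$, its projection $x'$ onto $e^\perp$ is nonzero and satisfies $\|x'-x'_uu\|\le2r\|x'\|$. By (3) in dimension $n-1$, the estimate (14) becomes $\mathbb P(x\in E)\le\frac34(2r)^{n-1}$. Take $r:=\frac12(p/k)^{1/(n-1)}$, fix $u$ and $\sigma$ by Fubini's theorem, and repeat (ii).

(iv): Use $\psi(t):=rt/2$, which also satisfies (12). Then $\Phi$ and the function $G_1$ in (15) are convex. Relation (13) holds with $E:=\{x\ne0:\|x^\perp\|\le r|x_u|/2\}$. For uniform $u$, (3) gives $\mathbb P(x\in E)\le(2r)^{n-1}$. Take $r:=\frac12(p/k)^{1/(n-1)}$, fix $u$ by Fubini's theorem, and repeat (ii). □

**Remark 4.1** The infinitely many steps of $\psi$ are not essential. Once $u$ and $\sigma$ are fixed, replace $\psi(t)$ by $rt$ outside $[t_{-N},t_N]$. The additional exceptional points in (13) satisfy $0<\|x\|\le2t_{-N}$ or $\|x\|\ge t_N$. For large $N$, the design contains such a point with probability less than $p/4$. So Theorem 4.1 holds with semialgebraic data.

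Let $e_k(n,\varphi)$ be the infimum of all $\varepsilon$ for which a single design achieves $\mathbb P(R_k(M_\beta)\le\varepsilon)\ge\frac12$ for every problem in $\mathcal P_n(\varphi)$ and every $\beta\subseteq I_{00}$.

**Corollary 4.1** *For all $n\ge2$, $k\ge1$ and every modulus $\varphi$ with $\varphi(1)\ge2$,*

$$\tfrac1{16}\min\{1,\varphi(k^{-1/n})\}\ \le\ e_k(n,\varphi)\ \le\ 38\min\{1,\varphi(k^{-1/n})\}.$$

*Proof* For the upper bound, use Theorem 3.1 with $\ell=1$, together with $R_k(M_\beta)\le1$. For the lower bound, use Theorem 4.1(i) with $p=\frac14$, the inequality $4^{-1/n}\ge\frac12$, and concavity. □

We turn to strong stationarity, which is the conclusion of [4, Theorem 4.1]. Here we allow *adaptive procedures*. Such a procedure chooses each point from the earlier answers and its own random choices. The answer at a point consists of the values of all functions of the problem and the gradients of those that are differentiable there.

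**Theorem 4.2** *Let $n\ge3$, $k\ge1$ and $p\in\,]0,1[$. For every adaptive procedure with $k$ queries, there is a problem with $m=2$, a linear objective and piecewise linear constraint functions such that:*

*(a) $\hat x=0$ is a global solution, (A) holds with $\delta=1$ and $L=4$, and $\varphi(t)=2t$ is a penalty modulus on $B$;*

*(b) MPVC-LICQ and (Q) hold, and $0$ is strongly stationary with $\|\lambda\|_1=1$;*

*(c) $R_k(M_S)\ge1/\sqrt3$ with probability at least $1-p$.*

*Proof* Only the first three coordinates are used, and we omit the others from the notation. Let $\tau:=p/(2k)$. For $\theta\in[1,2]$, define

$$h_\theta(x):=\max\{0,\ \tau x_2-|x_1+\theta x_2|\},$$

$$f=x_3,\qquad H_1=x_1,\quad G_1=x_2,\qquad H_2\equiv1,\quad G_2=-\min\{x_1,x_2\}+h_\theta(x)-x_3.$$

Then $I_{00}=\{1\}$ and $I_{+0}=\{2\}$. The function $h_\theta$ is positive only where $x_1<0<x_2$. Hence the gradients of $G_2$ on its linear pieces are

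$$(-1,0,-1),\quad(0,-1,-1),\quad(0,\theta+\tau,-1),\quad(-2,\tau-\theta,-1),\tag{17}$$

and $\partial_cG_2(0)$ is their convex hull. The last two occur only in the wedge $\{h_\theta>0\}$.

(a): The vectors (17) have norm less than $4$, so (A) holds. We have $f\ge-\min\{x_1,x_2\}-G_2$. This gives $f\ge0$ on $S$, and $f+2v\ge0$ wherever $G_2\le1$. At the other points of $B$ we have $v\ge1$ and $f\ge-1$.

(b): Every element of $\partial_cG_2(0)$ has third coordinate $-1$, while $\nabla H_1=(1,0,0)$ and $\nabla G_1=(0,1,0)$. Hence MPVC-LICQ holds. The second and third vectors in (17) show that $(0,0,-1)\in\partial_cG_2(0)$. So $0$ is strongly stationary with $\lambda_2^G=1$ and all other multipliers zero.

The cone generated by $\mathcal L$ is polyhedral, hence closed. Every $d\in\mathcal L^-$ satisfies $d_1\ge0$, $d_3\ge0$ and $d_2+d_3\ge0$, and

$$d=d_1(1,0,0)+(d_2+d_3)(0,1,0)+d_3(0,-1,1).$$

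The three vectors on the right belong to the closed cone $S=\Gamma(S,0)$. Thus (Q) holds.

(c): Choose $\theta$ uniformly in $[1,2]$. Run the procedure on the reference problem in which $h_\theta$ is replaced by $0$. The queries of this run are independent of $\theta$.

A query with $(x_1,x_2)\ne(0,0)$ lies in the closure of the wedge only if $x_2>0$ and $|\theta+x_1/x_2|\le\tau$. This has probability at most $2\tau$. At a query with $x_1=x_2=0$, the two problems give the same answer, because the values agree and neither version of $G_2$ is differentiable.

By induction on the queries, with probability at least $1-2k\tau=1-p$ the two runs coincide and only the first two vectors of (17) are observed. By Fubini's theorem, the same probability bound holds for some fixed $\theta$.

On this event, take $d:=(1,1,-1)$. Then

$$\langle\nabla f,d\rangle=-1,\qquad\langle-\nabla H_1,d\rangle=-1,\qquad\langle\xi,d\rangle=0\quad(\xi\in C_k(G_2)).$$

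Since $\lambda_1^H\ge0$ and $\lambda_1^G=0$ on $M_S$, we get $R_k(M_S)\ge1/\|d\|=1/\sqrt3$. □

**Remark 4.2** On the event used in (c), the sub-gradient $(0,0,-1)$ is at distance at least $1/\sqrt2$ from $C_k(G_2)$. Nevertheless, under uniform sampling Theorem 3.1 gives $R_k(M_\beta)\le304(\ell/k)^{1/n}$, with probability at least $1-2^{-\ell}$, for each $\beta$ and each of these problems. So the rate in Theorem 3.1 does not come from approximating the sub-differential.

The failure in Theorem 4.2 also occurs on a single problem when the sampling radius tends to zero, however fast the sample size grows.

**Example 4.1** Let $n\geq3$, and let sequences $\delta_j\downarrow0$ and $k_j\in\mathbb N$ be given. Choose a continuous nondecreasing function $g:\mathbb R\to[0,\frac12]$ which vanishes exactly on $]-\infty,0]$ and satisfies $g(\delta_j)\le2^{-j}/k_j$. In the problem above, replace $h_\theta$ by

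$$h(x):=\max\Big\{0,\ \int_0^{x_2}g(t)\,dt-|x_1+x_2|\Big\}.$$

The feasible set is unchanged, and $\partial_cG_2(0)$ is the convex hull of the vectors (17) with $\theta=1$ and $\tau=0$. Hence (a) and (b) remain valid.

At stage $j$, draw $k_j$ uniform points from $B_{\delta_j}$. Within this ball, the support of $h$ lies in the slab $|x_1+x_2|\le\delta_jg(\delta_j)$. By the marginal bound in the proof of Theorem 3.2, the slab has relative volume at most $n\,g(\delta_j)$. So stage $j$ meets it with probability at most $n2^{-j}$. By the Borel–Cantelli lemma, almost surely $R_{k_j}(M_S)\ge1/\sqrt3$ for all large $j$.

## 5 Conclusions

For linear objectives of norm one, with the radius and Lipschitz constant fixed and normalized as in Sect. 4, the test proposed in [4] has the following optimal worst-case orders.

| Condition | Problems | Sample points | Residual |
|---|---|---|---|
| weak, VC, M | Lipschitz, penalty modulus $\varphi$ with $\varphi(1)\ge2$ | independent of the problem | $\min\{1,\varphi(k^{-1/n})\}$ |
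| weak, VC, M | Lipschitz, $\varphi(t)=2t$, $n\ge3$ | may depend on $f$ | $k^{-1/(n-1)}$ |
| strong | convex or concave active functions, strongly stationary with $\lVert\lambda\rVert_1\le2$ | independent of the problem | $k^{-1/(n-1)}$ |
| strong | piecewise linear, strongly stationary, MPVC-LICQ and (Q), $n\ge3$ | adaptive | no decay |

In particular, for $\varphi(t)=2t$ and small $\varepsilon$, a residual $\varepsilon$ in the first row costs between $(c/\varepsilon)^n$ and $(C/\varepsilon)^n$ sample points, with absolute constants $c,C>0$. We have not optimized these constants.

The first three rows concern points fixed before any constraint gradient is seen. Adaptive methods avoid the exponential dependence on $n$ for related Goldstein conditions [10,11]. The last row holds for adaptive methods too: no number of gradients fixed in advance guarantees that a strongly stationary solution passes the sampled test.
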